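\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,float,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=3pt,itemsep=2pt}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\fR}{\mathfrak R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-Stationary Bandits with a Variance Budget:\\
Constant-Factor Minimax Regret and Rechecking Costs}
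\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound on total reward variance tells a bandit learner how much noise to
expect, but not when it will occur. An arm that looked poor early must
therefore be checked again, even if no mean ever moves. We determine this
cost, and with it the order of the minimax dynamic regret. Consider $A$ arms,
$T$ rounds and rewards in $[0,1]$, with a supplied bound $B$ on the variation
of the means and a supplied bound $Q$ on the sum of the largest per-round
variances. For all values of these parameters, the minimax expected regret is,
within universal constant factors,
\[
 \min\left\{T,\;A+\sqrt{AQ}+(AQBT)^{1/3}+\sqrt{AT}\min\{B,\sqrt B\}
 +A\log\left(1+\frac{\log(1+T/A)}{\log(e+A/Q)}\right)\right\}.
\]
The best previous bounds, due to X.~Zhang, do not contain the last term and
differ by a factor $\log(AT)$, whose necessity was left open. We improve both
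bounds. The factor cannot simply be dropped, but all that remains of it is an
additive iterated logarithm. The policy calibrates by paired comparisons, under
which poor arms lose weight doubly exponentially, and then tracks the means with
a discounted log-barrier learner that is never restarted.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Two costs are familiar in non-stationary bandits: estimating means from noisy
rewards, and watching for arms whose means have improved. When the noise is
constrained only through its total variance, there is a third. The environment
can place its variance on the few rounds in which an arm is likely to be
examined. Evidence collected against an arm then justifies ignoring it only for
a limited time, after which it has to be rechecked.

We ask for the minimax regret up to constant factors when a variance budget $Q$
and a variation budget $B$ are supplied. Zhang \cite[Theorem~4.1]{zhang} placed
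it between $c\,\Xi$ and $C\log(AT)\,\Xi$, where
\begin{equation}
 \Xi=\min\{T,\;A+\sqrt{AQ}+(AQBT)^{1/3}+\sqrt{AT}\min\{B,\sqrt B\}\}.
 \label{eq:Xi}
\end{equation}
That paper removes the logarithm for $Q=0$ and leaves the case $Q>0$ open.

\paragraph{The minimax rate.}
Define
\begin{align}
 \Gamma&=\log\left(1+\frac{\log(1+T/A)}{\log(e+A/Q)}\right)
 \qquad(\Gamma=0\text{ if }Q=0),\label{eq:Gamma}\\
 U&=A+A\Gamma+\sqrt{AQ}+(AQBT)^{1/3}+\sqrt{AT}\min\{B,\sqrt B\}.
 \label{eq:U}
\end{align}
Theorem~\ref{thm:main} shows that the minimax regret is $\Theta(\min\{T,U\})$,
uniformly in $A,T,Q,B$. Thus $\Xi$ is the correct order precisely when it
dominates $A\Gamma$. The largest ratio of the minimax regret to $\Xi$ is of
order $\log\log(T/A)$.

\paragraph{The large-variation regime.}
For $B\ge1$ the rate reduces to $\min\{T,(AQBT)^{1/3}+\sqrt{ABT}\}$. The usual
route to such a rate adds up stationary guarantees over blocks. That route is
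lossy here, because a block of length $H$ with variance budget $A$ already has
minimax regret of order $A\log\log(H/A)$. Theorem~\ref{thm:large} uses
discounting, which carries information forward and pays for initialization once.

\paragraph{The price of rechecking.}
The term $A\Gamma$ is forced by instances with constant means and variances
decaying like $t^{-2}$. By round $t$, a learner needs of order $\log t$ nats of
evidence against each apparently poor arm. A pull in round $s$ supplies only of
order $\log s$ nats, so the number of pulls must grow like $\log\log t$.
Theorem~\ref{thm:recheck} makes this precise as a tradeoff between regret on
deterministic and on noisy instances.

\paragraph{Proof roadmap.}
Section~\ref{sec:large} analyzes the discounted tracker and settles $B\ge1$.
Section~\ref{sec:main} treats $B<1$. A calibration phase produces the tracker's
initial distribution, and a labelling and auditing phase finds an interval to
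which rewards can be clipped. Section~\ref{sec:recheck} states the rechecking
inequality. The appendices contain the lower-bound proof and two scalar
estimates.

\paragraph{Relation to prior work.}
The model, the lower bound $c\,\Xi$, and the plan of calibrating first and
clipping afterwards come from \cite{zhang}. Our calibration weights are modelled
on Tsallis-INF \cite{audibert,zimmert}. Our tracker adds discounting to the
log-barrier method with a last-observation baseline \cite{weiluo,bubeck}.
Section~\ref{sec:related} gives the comparisons in detail.

\paragraph{Scope of the claims.}
All bounds concern expected regret against an oblivious environment, and the
upper bounds use both budgets. The lower bound $c\,\Xi$ is quoted from
\cite{zhang}. Everything else is proved here from textbook inequalities. Our
hard instances have time-varying variances, as the model of \cite{zhang}
permits; we make no such lower-bound claim for identically distributed rewards.
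The constants are large and have not been optimized.

\section{Model and quantities}
\label{sec:model}
Let $A,T\ge2$. An environment specifies in advance the law of a reward
$X_{t,a}\in[0,1]$ for each round $t$ and arm $a$, with mean $\mu_{t,a}$ and
variance $\sigma_{t,a}^2$. Different rounds are independent. In round $t$ a
possibly randomized policy picks $a_t$ on the basis of its past and sees only
$X_t=X_{t,a_t}$.

\paragraph{Regret and budgets.}
Fix a best arm $a_t^\star$ in each round, let $\mu_t^\star$ be its mean, and put
\[
 R_T=\sum_{t=1}^T(\mu_t^\star-\mu_{t,a_t}),\qquad
 q_t=\max_a\sigma_{t,a}^2,\qquad d_t=\|\mu_t-\mu_{t-1}\|_\infty .
\]
For $Q\in[0,T/4]$ and $B\in[0,T-1]$, the class $\mathcal E(A,T;Q,B)$ consists of
the environments with $\sum_{t\ge1}q_t\le Q$ and $\sum_{t\ge2}d_t\le B$. The
minimax regret is
\[
 \fR(A,T;Q,B)=\inf_{\text{policies}}\ \sup_{\nu\in\mathcal E(A,T;Q,B)}\E_\nu[R_T],
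\]
where the policy may depend on $A,T,Q,B$.

\paragraph{Initial gaps and contenders.}
Let $g_a=\mu_1^\star-\mu_{1,a}\in[0,1]$. Since $|\mu_{t,a}-\mu_{1,a}|\le B$, any
pull of $a$ has regret at most $g_a+2B$. Call $a$ a \emph{contender} if
$g_a\le2B$. Every $a_t^\star$ is a contender.

\paragraph{Conventions.}
We write $N=T/A$, $y_+=\max\{y,0\}$ and $\log^+y=(\log y)_+$. Projection onto an
interval $J$ is $\clip_J$, and $\mathbf e_a$ is a standard basis vector. The
letters $c,C$ denote positive universal constants that may change from line to
line.

\section{The large-variation regime}
\label{sec:large}
\begin{theorem}[Logarithm-free bound for $B\ge1$]
\label{thm:large}
For all $A,T\ge2$, $Q\in[0,T/4]$ and $B\in[1,T-1]$,
\[
 \fR(A,T;Q,B)\le C\min\{T,\;(AQBT)^{1/3}+\sqrt{ABT}\}.
\]
\end{theorem}

\subsection{Discounted tracking and the upper bound}
We describe the tracker for general bounded feedback, so that it can be reused
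with clipped rewards. It chooses from a set $\cC$ of at most $A$ arms for $n$
rounds. In round $t$ there is a vector $(Y_{t,a})_{a\in\cC}$ with entries in a
known interval $J$ of length $L$. Given the past $\cF_{t-1}$, this vector is
independent of the tracker's draw $I_t$. The tracker sees $Y_t=Y_{t,I_t}$. Write
$m_{t,a}=\E[Y_{t,a}\mid\cF_{t-1}]$.

\begin{algorithm}[H]
\caption{Discounted log-barrier tracker}
\label{alg:tracker}
\textbf{Input:} $\cC$, $J$, an integer $H\ge2$, a distribution $p_1$ on $\cC$
with full support.
\begin{enumerate}
\item Set $\rho=1/H$, $\beta=1-\rho$, $\eta=1/(24L)$, $Y_0=\min J$ and
$G_{1,a}=-1/p_{1,a}$.
\item For $t=1,\ldots,n$:
\begin{enumerate}
\item Let $p_{t,a}=1/(\gamma_t-G_{t,a})$, where $\gamma_t>\max_aG_{t,a}$ is the
unique number for which these weights sum to one.
\item Draw $I_t\sim p_t$, receive $Y_t$, and put $x_t=Y_t-Y_{t-1}$.
\item Set $G_{t+1}=\beta\,(G_t+\eta x_t\mathbf e_{I_t}/p_{t,I_t})$.
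\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}[Tracking inequality]
\label{lem:tracker}
Suppose that deterministic numbers $c_t\in J$ and $q_t,\epsilon_t\ge0$ satisfy
$m_{t,a}\le c_t+\epsilon_t$ and $\Var(Y_{t,a}\mid\cF_{t-1})\le q_t$ for all
$t,a$. For fixed arms $b_1,\ldots,b_n\in\cC$, define probability vectors $u_s$
and a number $P$ by
\[
 u_s=\sum_{t=s+1}^n\rho\beta^{t-s-1}\mathbf e_{b_t}+\beta^{n-s}p_1,
 \qquad P=\sum_{t=1}^n\frac{\rho\beta^{t-1}}{p_{1,b_t}}.
\]
Then Algorithm~\ref{alg:tracker} satisfies
\begin{align}
 \sum_{t=1}^n\E[c_t-Y_t]\le{}&2\sum_{s=1}^n\E[c_s-\ip{u_s}{m_s}]
 +CL\Bigl(1+P+\frac{An}H\Bigr)\nonumber\\
 &+C\sum_{t=1}^n\Bigl(\frac{q_t}L+\epsilon_t\Bigr)
 +C\sum_{t=2}^n|c_t-c_{t-1}|.
 \label{eq:tracker}
\end{align}
\end{lemma}
\begin{proof}
Let $\Phi(G)=\min_{\gamma>\max_aG_a}\{\gamma-\sum_a\log(\gamma-G_a)\}$. At $G_t$
the minimizer is $\gamma_t$, and $\gamma_1=0$. Since $|\eta x_t|\le1/24$,
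\[
 \beta\gamma_t-G_{t+1,a}=\beta\,(1-\eta x_t\ind\{I_t=a\})/p_{t,a}>0 .
\]
Using $\beta\gamma_t$ as a candidate in the minimum that defines
$\Phi(G_{t+1})$, we get
\begin{equation}
 \Phi(G_{t+1})-\Phi(G_t)\le-\rho\gamma_t-A\log\beta-\log(1-\eta x_t)
 \le-\rho\gamma_t+2A\rho+\eta x_t+\eta^2x_t^2.
 \label{eq:onestep}
\end{equation}
Summing $-\log(\gamma-G_a)\ge\log p_{1,a}+1-p_{1,a}(\gamma-G_a)$ over $a$ shows
that $\Phi(G)\ge\Phi(G_1)+\ip{p_1}{G-G_1}$ for every $G$. Now sum
\eqref{eq:onestep} over $t$. As $\gamma_t\ge G_{t,b_t}$ and $\sum_tx_t\le L$,
\begin{equation}
 \rho\sum_{t=1}^nG_{t,b_t}+\ip{p_1}{G_{n+1}-G_1}
 \le2An\rho+\eta L+\eta^2\sum_{t=1}^nx_t^2.
 \label{eq:pathwise}
\end{equation}
Unrolling the update gives
\[
 \E[G_{t,a}]=-\frac{\beta^{t-1}}{p_{1,a}}
 +\eta\sum_{s<t}\beta^{t-s}\E[m_{s,a}-Y_{s-1}].
\]
The left side of \eqref{eq:pathwise} therefore has expectation
\[
 -P+(1-\beta^n)|\cC|+\eta\beta\sum_{s=1}^n\E[\ip{u_s}{m_s}-Y_{s-1}].
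\]
With $\beta\ge1/2$ and $\sum_s(Y_{s-1}-Y_s)\le L$, this yields
\begin{equation}
 \sum_{s=1}^n\E[\ip{u_s}{m_s}-Y_s]
 \le48L\Bigl(P+\frac{2An}H\Bigr)+3L+\frac1{12L}\sum_{t=1}^n\E[x_t^2].
 \label{eq:preself}
\end{equation}

The last sum is controlled by the regret itself. Indeed,
\[
 \sum_{t=1}^nx_t^2\le L^2+6\sum_{t=1}^n(Y_t-c_t)^2+3L\sum_{t=2}^n|c_t-c_{t-1}|,
\]
and the two hypotheses give
\[
 \E[(Y_t-c_t)^2]\le q_t+L\,\E|c_t-m_{t,I_t}|
 \le q_t+L\bigl(\E[c_t-Y_t]+2\epsilon_t\bigr).
\]
Insert these in \eqref{eq:preself} and add $\sum_s\E[c_s-\ip{u_s}{m_s}]$ to both
sides. The sum $\sum_t\E[c_t-Y_t]$ then appears on the right with coefficient
$1/2$. Moving it to the left proves \eqref{eq:tracker}.
\end{proof}

We will take $b_t=a_t^\star$ whenever possible. For $s<t$ we have
$\mu_s^\star-\mu_{s,a_t^\star}\le2\sum_{i=s+1}^td_i$. For each $i$, the weights
$\rho\beta^{t-s-1}$ with $s<i\le t$ sum to at most $H$. Hence
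\begin{equation}
 \sum_{s<t\le T}\rho\beta^{t-s-1}(\mu_s^\star-\mu_{s,a_t^\star})\le2HB,
 \qquad\text{and also}\qquad\sum_{s\le T}\beta^{T-s}\le H.
 \label{eq:drift}
\end{equation}
For a target regret $K$, both here and in Section~\ref{sec:main}, we use the
tuning
\begin{equation}
 H=\lceil K/B\rceil,\qquad w=\frac{K^2}{ABT}.
 \label{eq:tuning}
\end{equation}
If $B<K\le BT$ and $K^3\ge AQBT$, then
\begin{equation}
 H\ge2,\qquad HB\le2K,\qquad Aw\le K,\qquad AwT/H\le K,\qquad Q/w\le K.
 \label{eq:balance}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $K=(AQBT)^{1/3}+\sqrt{ABT}$. We may assume $K\le T$, since $R_T\le T$. Then
\eqref{eq:balance} holds and $w\ge1$. Run Algorithm~\ref{alg:tracker} on the raw
rewards of all arms, with $J=[0,w]$ and uniform $p_1$. Apply
Lemma~\ref{lem:tracker} with $c_t=\mu_t^\star$, $\epsilon_t=0$ and
$b_t=a_t^\star$, so that $P\le A$. By \eqref{eq:drift} and $B\ge1$,
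\[
 \E[R_T]\le4HB+2H+C\,(Aw+AwT/H+Q/w+B)\le CK.\qedhere
\]
\end{proof}

\section{Minimax regret for every pair of budgets}
\label{sec:main}
\begin{theorem}[Constant-factor minimax regret]
\label{thm:main}
There are universal constants $c,C>0$ such that, for all $A,T\ge2$,
$Q\in[0,T/4]$ and $B\in[0,T-1]$,
\[
 c\min\{T,U\}\le\fR(A,T;Q,B)\le C\min\{T,U\},
\]
where $U$ is given by \eqref{eq:U}.
\end{theorem}

\paragraph{An iterated-logarithm separation.}
For $T\ge4A$, $Q=A$ and $B=0$, we have $\Xi=2A$, whereas the theorem gives
$\Theta(A\log\log(e^e+N))$. This is the extreme case, since always
$\min\{T,U\}\le(1+\Gamma)\Xi$ and $\Gamma\le\log(1+\log(1+N))$. Thus
\[
 \sup_{Q,B}\frac{\fR(A,T;Q,B)}{\Xi}=\Theta\bigl(\log\log(e^e+T/A)\bigr).
\]
On the other hand, $\fR=\Theta(\Xi)$ whenever $Q\ge A\Gamma^2$, or
$B\ge\Gamma/\sqrt N$, or $Q\le A/\sqrt N$.

The lower bound is proved in Appendix~\ref{app:lower}. For the upper bound,
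Theorem~\ref{thm:large} leaves only $B<1$, which we assume in the rest of this
section. Two parts of the preceding proof then fail. A uniform start costs $H$,
which may be far above $HB$, and the width $w$ may be below the reward range.
We address them in this order.

\subsection{Paired calibration}
\label{sec:calibration}
Each arm carries a positive score $\theta_a$. A step compares an arm drawn in
proportion to $\theta_a^2$ with a reference arm drawn in proportion to
$\theta_a^3$. The reward difference is added to the score of the first arm,
unless this would more than halve it. In that case the score \emph{collapses}
to a much smaller value. For $\kappa\in(0,1/4]$, the rule is encoded by the
increasing function
\begin{equation}
 \varphi(u)=\begin{cases}1+u,&u\ge-1/2,\\ \kappa|u|^{-1/4},&u<-1/2.\end{cases}
 \label{eq:phi}
\end{equation}
For a fixed reward difference, a collapse takes $\theta$ to order
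$\kappa\theta^{5/4}$. This is the source of the iterated logarithm. The cubic
reference distribution is chosen to keep $\sum_a\theta_a^2$ nearly constant
without normalization.

\begin{algorithm}[H]
\caption{Paired calibration}
\label{alg:calibration}
\textbf{Input:} number of steps $n$, initial score $r$, collapse factor $\kappa$.
\begin{enumerate}
\item Set $\theta_a=r$ for all $a$, and $W_0=Ar^2$.
\item For $k=1,\ldots,n$:
\begin{enumerate}
\item Set $W=\sum_a\theta_a^2$, $p_{k,a}=\theta_a^2/W$ and
$\pi_{k,a}=\theta_a^3/\sum_b\theta_b^3$.
\item Draw $I\sim p_k$ and $I'\sim\pi_k$ independently. Pull $I$ in round $2k-1$
and $I'$ in round $2k$.
\item With $x=X_{2k-1}-X_{2k}$, replace $\theta_I$ by
$\theta_I\varphi(x/\theta_I)$.
\item If now $|\sum_a\theta_a^2-W_0|>W_0/2$, \emph{reset} all scores to $r$.
\end{enumerate}
\item Return $\bar p=n^{-1}\sum_{k=1}^np_k$.
\end{enumerate}
\end{algorithm}

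\begin{lemma}[Calibration guarantee]
\label{lem:calibration}
There is a universal $r_\star\ge2$ with the following property. Let
$1\le n\le T/2$, $r\ge r_\star$, $\kappa\in(0,1/4]$ and $K=Ar$. Suppose that
\begin{equation}
 nB\le4K,\qquad Q+16nB^2\le\kappa^8Ar^2,\qquad
 \log\Bigl(2+\frac{\log(1+N)}{\log(1/\kappa)}\Bigr)\le r.
 \label{eq:conditions}
\end{equation}
Then Algorithm~\ref{alg:calibration} has expected regret at most $CK$ over its
$2n$ rounds. Moreover,
\begin{equation}
 \E\ip{\bar p}{g}\le CK/n,\qquad
 \E[(A\bar p_a)^{-4}]\le C\quad\text{for every contender }a.
 \label{eq:warm}
\end{equation}
\end{lemma}
\begin{proof}
The resets divide the steps into \emph{runs}. Let $Z$ be one plus the expected
number of resets. Steps 1--3 prove bounds proportional to $Z$, and Step 4 shows
that $Z$ is bounded. Until $r_\star$ is chosen we use only $r\ge2$. All
expectations are finite, because over $n$ steps the scores stay in a
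deterministic compact subset of $(0,\infty)$.

Let $\E_k$ be expectation given the history before step $k$. For a function $f$
of the scores, $\delta f$ denotes its change in line (c), before any reset. We
attach the index $k$ to $I,I',x$ when needed. At the start of every step,
$W_0/2\le W\le3W_0/2$, where $W_0=rK$. Put
\[
 s_k=q_{2k-1}+q_{2k}+16B^2,\quad \alpha_k=\frac{s_k}{\kappa^8W_0},\quad
 S=\sum_k\E[g_{I_k}],\quad S'=\sum_k\E[g_{I'_k}].
\]
By \eqref{eq:conditions}, $\sum_k\alpha_k\le1$. Given the history and $I,I'$, the
difference $x$ has mean within $2B$ of $g_{I'}-g_I$ and variance at most
$q_{2k-1}+q_{2k}$.

\smallskip\noindent\emph{Step 1: contenders and the reference arm.}
Fix a contender $a$ and write $\theta=\theta_a$. Given $I=a$ and $I'$, we have
$x=g_{I'}+\xi$, where $\xi$ has mean at most $4B$ in absolute value and second
moment at most $s_k$. Apply Lemma~\ref{lem:phi} with $u=g_{I'}/\theta$ and
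$h=\xi/\theta$. Since $(1+u)^{-j}-1\le-g_{I'}/(\theta+1)$, we obtain, for
$j\in\{1,2,8\}$,
\begin{equation}
 \E_k[\delta(\theta^{-j})]\le\frac{\theta^{2-j}}W
 \left(-\frac{\E_k[g_{I'}]}{\theta+1}+\frac{32B}\theta
 +\frac{Cs_k}{\kappa^8\theta^2}\right).
 \label{eq:inverse}
\end{equation}
Let $v=r/\theta$, and let $v_k$ be its value at the start of step $k$. The case
$j=8$ gives $\E_k[\delta(v^8)]\le64(B/K)v^7+C\alpha_kv^8$. A reset raises $v^8$
by at most one. Therefore
\[
 \E[1+v_{k+1}^8]\le\bigl(1+CB/K+C\alpha_k\bigr)\E[1+v_k^8]
 +\Prb(\text{reset in step }k).
\]
As $\sum_k(B/K+\alpha_k)\le5$, iterating yields
\begin{equation}
 \E[1+v_k^8]\le CZ\qquad(k\le n).
 \label{eq:moment}
\end{equation}
Next let $V=W_0(\theta^{-1}+\theta^{-2})=Kv+Av^2$. Adding the cases $j=1,2$ of
\eqref{eq:inverse} gives
\[
 \E_k[\delta V]\le-\tfrac23\E_k[g_{I'}]+64B(1+v)+C\alpha_kV.
\]
The potential $V$ is nonnegative and starts each run at $K+A\le2K$, so
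$\sum_k\E[\delta V]\ge-2ZK$. Summing over $k$ and using \eqref{eq:moment}, we
conclude that
\begin{equation}
 S'\le CZK.
 \label{eq:Sprime}
\end{equation}

\smallskip\noindent\emph{Step 2: collapses.}
Let $S_{\rm c}=\sum_k\E[|x_k|\ind\{\text{step }k\text{ is a collapse}\}]$, where
a collapse means $x<-\theta_I/2$. Put $\ell=\log(1/\kappa)>1$ and
\[
 \psi(\theta)=\log\bigl(1+\ell^{-1}\log^+(2/\theta)\bigr).
\]
Its right derivative is $-\chi(\theta)$, where
$\chi(\theta)=[\theta(\ell+\log(2/\theta))]^{-1}$ for $\theta<2$ and
$\chi(\theta)=0$ otherwise. The function $\chi$ is nonincreasing, so $\psi$ is
convex. Also $0\le\chi(\theta)\le1/\theta$ and $\psi(r)=0$.

Write $\theta=\theta_I$. At a collapse, $y=2|x|/\theta$ lies in $(1,2/\theta]$,
and $\log(2/\theta)$ increases by
$\ell+\frac14\log(y/2)\ge\frac14(\ell+\log y)$. Because $(\ell+\log y)/y$
decreases on $[1,\infty)$,
\[
 \frac{\ell+\log y}{\ell+\log(2/\theta)}\ge\frac{y}{2/\theta}=|x|.
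\]
Hence $\delta\psi(\theta_I)\ge\log(1+|x|/4)\ge|x|/5$ at a collapse. At any other
step, convexity gives $\delta\psi(\theta_I)\ge-\chi(\theta_I)x$. Apply
Lemma~\ref{lem:truncated} conditionally on $I,I'$ to obtain
\[
 \tfrac15\E_k[|x|\ind\{x<-\theta_I/2\}]\le\E_k[\delta\psi(\theta_I)]
 +\E_k\Bigl[\frac{g_{I'}+2B}{\theta_I}+\frac{8s_k}{\theta_I^2}\Bigr].
\]
Here $\E_k[\theta_I^{-2}]=A/W\le2/r^2$, and so $\E_k[\theta_I^{-1}]\le1$. Since
$I,I'$ are independent and $\sum_ks_k\le Ar^2$,
\begin{equation}
 S_{\rm c}/5\le\sum_k\E[\delta\psi(\theta_{I_k})]+S'+2nB+16A.
 \label{eq:Sc}
\end{equation}

The sum of the increments $\delta\psi$ is the sum, over runs and arms, of $\psi$
at the final score of that arm in that run. Set $\theta_0=2\kappa/(1+N)$. The
last condition in \eqref{eq:conditions} says that $\psi(\theta_0)\le r$. Since
$\chi(\theta)\le1/\theta$, it follows that $\psi(\theta)\le r+\theta_0/\theta$
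for all $\theta>0$. In either branch of \eqref{eq:phi},
$\delta(1/\theta_I)\le2/(\kappa\theta_I^2)$; for a collapse this uses
$|u|^{1/4}\le2|u|$ when $|u|>1/2$. Thus $\E_k[\delta(1/\theta_I)]\le1/\kappa$, and
the reciprocals of all the final scores have expected sum at most
$ZA/r+n/\kappa$. Consequently,
\[
 \sum_k\E[\delta\psi(\theta_{I_k})]\le ZAr+\theta_0(ZA/r+n/\kappa)\le3ZK.
\]
With \eqref{eq:Sprime} and \eqref{eq:Sc}, this gives $S_{\rm c}\le CZK$.

\smallskip\noindent\emph{Step 3: the first arm of each pair.}
In every step, $\delta\theta_I\le x+|x|\ind\{x<-\theta_I/2\}$. The sum of the
scores is positive and starts each run at $K$. Taking expectations gives
$-ZK\le S'-S+2nB+S_{\rm c}$, and therefore
\begin{equation}
 S+S'\le CZK.
 \label{eq:S}
\end{equation}

\smallskip\noindent\emph{Step 4: resets.}
We have $|\delta W-2\theta_Ix|\le4x^2$. Without a collapse, the difference equals
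$x^2$. At a collapse, $\theta_I<2|x|$, so both $\delta W$ and $2\theta_Ix$ lie in
$[-4x^2,0]$. The choice of $\pi_k$ cancels the gaps in the linear term:
\[
 \bigl|\E_k[\theta_Ix]\bigr|
 =\frac{\sum_a\theta_a^3}W\,\bigl|\ip{\pi_k}{\mu_{2k-1}-\mu_{2k}}\bigr|
 \le\sqrt W\,d_{2k}.
\]
Using $|W-W_0|\le W_0/2$, $\theta_I^2\le W$ and $|x|\le1\le W_0$, we get
\[
 \E_k\bigl[\delta\bigl((W-W_0)^2\bigr)\bigr]
 \le W_0\bigl|\E_k[\delta W]\bigr|+\E_k[(\delta W)^2]
 \le CW_0^2d_{2k}+CW_0\E_k[x^2].
\]
The quantity $(W-W_0)^2$ starts each run at zero and exceeds $W_0^2/4$ just
before a reset. Also $\E_k[x^2]\le s_k+2\E_k[g_I+g_{I'}]$. By \eqref{eq:S},
\[
 \frac{Z-1}4\le CB+\frac C{W_0}\Bigl(\sum_ks_k+S+S'\Bigr)\le C+\frac{CZ}r.
\]
These constants do not depend on $r$. For a sufficiently large universal
$r_\star$, it follows that $Z\le C$.

The expected regret is at most $S+S'+4nB\le CK$, and $\E\ip{\bar p}g=S/n$. For a
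contender, $Ap_{k,a}\ge\frac23v_k^{-2}$. Jensen's inequality over $k$ and
\eqref{eq:moment} give the remaining bound in \eqref{eq:warm}.
\end{proof}

\paragraph{Choice of parameters.}
Fix $M=\max\{r_\star,65\cdot4^8\}$ and set
\begin{equation}
 K=MU,\qquad r=K/A,\qquad
 \kappa=\tfrac14\max\bigl\{\min\{1,Q/A\},\,N^{-1/2}\bigr\}^{1/8}.
 \label{eq:parameters}
\end{equation}
We use these values only when $K\le T$, so $N\ge M$ and $\kappa\le1/4$. If
$nB\le4K$, the other two conditions in \eqref{eq:conditions} hold automatically.
For the first of them, $K\ge M\max\{A,\sqrt{AQ},B\sqrt{AT}\}$ gives
\[
 \frac{Q+16nB^2}{Ar^2}\le\frac{AQ}{K^2}+\frac{64AB}K
 \le\frac{\min\{1,Q/A\}}{M^2}+\frac{64}{M\sqrt N}\le\kappa^8.
\]
For the second, reading $A/0$ as $\infty$,
\[
 \log\frac1\kappa=\log4+\tfrac18\min\{\log^+(A/Q),\tfrac12\log N\}
 \ge\tfrac1{16}\min\{\log(e+A/Q),\log(1+N)\}.
\]
The logarithm in \eqref{eq:conditions} is therefore at most
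$\log(2+16e^\Gamma)\le3+\Gamma\le r$.

\subsection{Labelling, auditing and clipping}
\label{sec:clipping}
If $BT\le8K$, calibration can run for the whole horizon. This subsection treats
$BT>8K$. Define $H$ and $w$ by \eqref{eq:tuning}. Then \eqref{eq:balance} holds.
From $K\ge M\max\{A,B\sqrt{AT}\}$ and $B<1$ we also have
\begin{equation}
 A\sqrt N\le H<T/4,\qquad w\ge M^2B,\qquad w\ge1/N,\qquad
 Q/w^2\le K/w\le H/M^2.
 \label{eq:scales}
\end{equation}

We need an interval of width $O(w)$ around the best mean. The number of arms may
be far too large, relative to $N$, for a union bound, so the largest estimated
mean cannot be trusted. The policy therefore tolerates some wrong estimates and
limits how often the affected arms are pulled.

\begin{algorithm}[H]
\caption{Calibration followed by clipped tracking ($B<1$, $BT>8K$)}
\label{alg:full}
\begin{enumerate}
\item \emph{Calibrate.} Run Algorithm~\ref{alg:calibration} with $n=H$ and
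\eqref{eq:parameters}. Let $\cC=\{a:A\bar p_a\ge N^{-1/4}\}$.
\item \emph{Label.} For $H$ rounds, draw arms independently from $\bar p$. For
$a\in\cC$, let $y_a$ be a median of its rewards in these rounds, or $0$ if there
are none.
\item Declare the arms of $\cC$ \emph{live}, with deficits $D_a=0$. From now on,
each pull of a live arm $a$ adds $y_a-3w-X_t$ to $D_a$. Once $D_a>N^2$, the arm
is \emph{retired} and is no longer live.
\item \emph{Audit.} Draw $\tau$ uniformly from $\{1,\ldots,A\}$, independently of
everything else. For $\tau$ rounds, pull a live arm with the largest label. If
there is none, abandon the procedure and play arm $1$ to the end. Let $z$ be the
label of the arm pulled in the last audit round.
\item \emph{Drop} from the live set every arm with $y_a<z-7w$. Set
$J=[z-14w,z+3w]$.
\item \emph{Track.} On the remaining rounds, run Algorithm~\ref{alg:tracker} with
$\cC,J,H$, taking $p_1$ to be $\bar p$ conditioned on $\cC$. If its draw $I_t$ is
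live, pull $I_t$ and report $\clip_J(X_t)$. Otherwise pull any live arm (arm $1$
if there is none) and report $\min J$.
\end{enumerate}
\end{algorithm}

The audit ends in round $t_0=3H+\tau<T$. Since
$\bar p(\cC)\ge1-N^{-1/4}\ge1/2$, the tracker's initial distribution satisfies
$\bar p_a\le p_{1,a}\le2\bar p_a$ on $\cC$.

For $a\in\cC$, let $F_a$ be the event that $|y_a-\mu_{1,a}|>w$ or that $a$ is ever
retired; being dropped does not count as retirement. A contender is \emph{lost}
if it is outside $\cC$ or $F_a$ occurs. An arm $a\in\cC$ is \emph{inflated} if
$y_a>\mu_{1,a}+5w$. Let $T_{\rm inf}$ count the pulls of live inflated arms.
Finally, let $\cG$ be the event that the audit is completed and
\[
 \mu_1^\star-w\le z\le\mu_1^\star+5w.
\]
This event is determined by the history through round $t_0$.

\begin{lemma}[Reliability of the labels and the audit]
\label{lem:audit}
Algorithm~\ref{alg:full} has the following properties.
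\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Prb(F_a\mid\bar p,\tau)\le C/N$ for $a\in\cC$, and
$\Prb(a\text{ is lost}\mid\tau)\le C/N$ for every contender $a$.
\item $\E[T_{\rm inf}\mid\tau]\le CA/N$.
\item $\Prb(\cG^c)\le C/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\bar p,\tau$ and fix $a\in\cC$. In a labelling round, set
$\zeta_t=0$ if $a$ is not drawn. If it is drawn, set $\zeta_t=1$ when
$|X_t-\mu_{t,a}|>w/2$ and $\zeta_t=-1$ otherwise. These variables are independent,
and Chebyshev's inequality gives
\[
 \E[e^{\zeta_t}]\le\exp\bigl(\bar p_a\,[\,4(e-e^{-1})q_t/w^2-(1-e^{-1})\,]\bigr).
\]
By \eqref{eq:scales}, $4Q/w^2\le H/20$ and $\bar p_aH\ge N^{1/4}$. Thus
$\E[\exp\sum_t\zeta_t]\le\exp(-N^{1/4}/2)$. If $\sum_t\zeta_t<0$, a strict
majority of the samples lie within $w/2+B\le w$ of $\mu_{1,a}$. Hence
\begin{equation}
 \Prb(|y_a-\mu_{1,a}|>w\mid\bar p,\tau)\le\exp(-N^{1/4}/2)\le CN^{-4}.
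 \label{eq:label}
\end{equation}

(a) Condition also on the labels, and suppose $|y_a-\mu_{1,a}|\le w$. Each
increment of $D_a$ lies in an interval of length one and has conditional mean at
most $B-2w\le-w$. By Hoeffding's lemma, $\exp(8wD_a)$ is a supermartingale. The
maximal inequality bounds the probability of retirement by
$e^{-8wN^2}\le e^{-8N}$. Together with \eqref{eq:label}, this proves the first
claim. For a contender, Markov's inequality and \eqref{eq:warm} give
$\Prb(a\notin\cC)\le C/N$, which proves the second.

(b) If $a$ is inflated, each increment of $D_a$ has conditional mean at least
$2w-B\ge w$. Increments are at most one, so $D_a\le N^2+1$ at all times. The
expected number of pulls of $a$ while it is live is thus at most
$(N^2+1)/w\le2N^3$. Multiply by \eqref{eq:label} and sum over arms.

(c) If $a_1^\star$ is not lost, it stays live during the audit. The audit is then
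completed and $z\ge\mu_1^\star-w$. The inequality $z>\mu_1^\star+5w$ requires the
last audited arm to be inflated. The law of the labels and the first $j$ audit
rounds is the same for every value $\tau\ge j$. Averaging over $\tau$, the last
audited arm is inflated with probability at most
$\E[T_{\rm inf}\mid\tau=A]/A\le C/N$.
\end{proof}

\begin{lemma}[Clipped tracking from the calibrated distribution]
\label{lem:clipped}
Algorithm~\ref{alg:full} satisfies
\[
 \E\Bigl[\ind_{\cG}\sum_{t>t_0}(\mu_t^\star-\mu_{t,a_t})\Bigr]\le CK.
\]
\end{lemma}
\begin{proof}
Condition on $\tau$ throughout, and work on $\cG$. We index the tracker's rounds
by their actual times $t>t_0$, but keep the name $p_1$ for its initial
distribution. Its feedback vector is $Y_{t,a}=\clip_J(X_{t,a})$ if $a$ is live at
the start of round $t$, and $Y_{t,a}=\min J$ otherwise. Here $L=17w$. Projection
is $1$-Lipschitz, so the conditional variances are at most $q_t$.

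If the mean of a random variable $X$ lies in $[z-13w,z+2w]$, then
\[
 |\E[\clip_J(X)]-\E[X]|\le\E[(|X-\E[X]|-w)_+]\le\Var(X)/w,
\]
as in \cite[Lemma~4.3]{zhang}. That interval contains every $\mu_t^\star$. It
also contains $\mu_{t,a}$ for every live arm that is not inflated, since such an
arm has $\mu_{t,a}\ge y_a-5w-B\ge z-13w$. Consequently,
\begin{align}
 |m_{t,a}-\mu_{t,a}|&\le q_t/w&&\text{if $a$ is live and not inflated},
 \label{eq:bias}\\
 m_{t,a}&\le\mu_t^\star+q_t/w&&\text{for every }a\in\cC.
 \label{eq:ceiling}
\end{align}
For a live arm, \eqref{eq:ceiling} follows by comparing $X_{t,a}$ with the larger
variable $X_{t,a}+\mu_t^\star-\mu_{t,a}$. For any other arm it follows from
$\min J\le\mu_t^\star$.

A contender that is not lost has $y_a\ge\mu_1^\star-2B-w\ge z-7w$. It is therefore
live throughout, and it is not inflated.

\smallskip\noindent\emph{From actual rewards to reported rewards.}
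Call a round exceptional if no arm is live or a live inflated arm is pulled. The
first possibility implies that $a_1^\star$ is lost. By Lemma~\ref{lem:audit}, the
expected number of exceptional rounds on $\cG$ is at most $CT/N+CA/N\le CA$. In
every round,
\begin{equation}
 \mu_t^\star-\mu_{t,a_t}\le\mu_t^\star-m_{t,I_t}+q_t/w+\ind\{t\text{ is exceptional}\}.
 \label{eq:transfer}
\end{equation}
For an exceptional round this follows from \eqref{eq:ceiling}. For any other
round it follows from \eqref{eq:bias} if $I_t$ is live, and from
$\mu_{t,a_t}\ge\min J=m_{t,I_t}$ if it is not.

\smallskip\noindent\emph{The comparator.}
Let $b_t=a_t^\star$ if $a_t^\star\in\cC$. Otherwise let $b_t$ maximize $\bar p$;
this arm belongs to $\cC$. Conditionally on the history through $t_0$, apply
Lemma~\ref{lem:tracker} with these arms, $c_t=\mu_t^\star$ and $\epsilon_t=q_t/w$.
Since $p_{1,b_t}\ge\bar p_{a_t^\star}$, \eqref{eq:warm} gives $\E[P]\le CA$. We
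also have
\begin{align*}
 \mu_s^\star-m_{s,b_t}&\le\mu_s^\star-\mu_{s,a_t^\star}+q_s/w
   +17w\,\ind\{a_t^\star\text{ is lost}\},\\
 \mu_s^\star-m_{s,a}&\le17g_a+2B+q_s/w+17w\,\ind_{F_a}\qquad(a\in\cC).
\end{align*}
Both left sides are always at most $17w$, so the first line follows from
\eqref{eq:bias}. For the second, suppose $F_a$ does not occur. If $a$ is not
dropped, \eqref{eq:bias} applies. If it is dropped, then
$\mu_{1,a}<z-6w\le\mu_1^\star-w$, so $17w\le17g_a$.

The right sides are nonnegative, so their expectations on $\cG$ are at most their
full expectations. Use \eqref{eq:drift}, Lemma~\ref{lem:audit}(a) and
$\E\ip{p_1}g\le2\E\ip{\bar p}g\le CK/H$ to get
\[
 \E\Bigl[\ind_{\cG}\sum_{s>t_0}(\mu_s^\star-\ip{u_s}{m_s})\Bigr]
 \le4HB+CK+Q/w+CTw/N.
\]
Since $Tw/N=Aw$, combining this with \eqref{eq:tracker} and \eqref{eq:transfer}
bounds the quantity in the lemma by
\[
 C\,(K+A+HB+Aw+AwT/H+Q/w).
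\]
By \eqref{eq:balance}, this is at most $CK$.
\end{proof}

\subsection{Completing the upper bound}
\begin{proof}[Upper bound in Theorem~\ref{thm:main}]
Theorem~\ref{thm:large} covers $B\ge1$. Let $B<1$ and $K=MU$. If $K>T$, every
policy has regret at most $T\le M\min\{T,U\}$. So assume $K\le T$.

If $BT\le8K$, run Algorithm~\ref{alg:calibration} with $n=\lfloor T/2\rfloor$ and
the parameters \eqref{eq:parameters}. Then $nB\le4K$, and
Lemma~\ref{lem:calibration} bounds the expected regret by $CK$, plus one for a
possible leftover round. This case includes $B=0$.

If $BT>8K$, run Algorithm~\ref{alg:full}. Calibration costs at most $CK$ because
$HB\le2K$. Labelling costs at most $H(\E\ip{\bar p}g+2B)\le CK$, and the audit at
most $A$. By Lemmas~\ref{lem:audit}(c) and \ref{lem:clipped}, the remaining rounds
cost at most $CK+T\,\Prb(\cG^c)\le CK+CA$. The total is $O(U)$.
\end{proof}

\section{Rechecking on a constant-mean family}
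\label{sec:recheck}
Fix $Q>0$ and put
\[
 \lambda=\log(e+A/Q),\qquad f(t)=\lambda+\log(1+t/A),\qquad
 \varepsilon_t=e^{-2f(t)}.
\]
In the environment $\nu^0$, arm $1$ always pays $1/2$ and the other arms always
pay $0$. For $a\ge2$, the environment $\nu^a$ differs only at arm $a$. In round
$t$, that arm pays $0$ with probability $\varepsilon_t$ and
$3/[4(1-\varepsilon_t)]$ otherwise.

Since $\varepsilon_t<1/4$, these rewards lie in $[0,1]$. Their mean is always
$3/4$, and their variance is $9\varepsilon_t/[16(1-\varepsilon_t)]\le\varepsilon_t$.
Moreover,
\[
 \sum_{t\ge1}\varepsilon_t\le e^{-2\lambda}\int_0^\infty(1+t/A)^{-2}\,dt
 =Ae^{-2\lambda}\le Q.
\]
All these environments therefore belong to $\mathcal E(A,T;Q,0)$.

\begin{theorem}[Rechecking inequality]
\label{thm:recheck}
For any policy, let $R^0=\E_{\nu^0}[R_T]$, $R^1=\max_{a\ge2}\E_{\nu^a}[R_T]$ and
$\varrho=\max\{1,R^0/A,R^1/A\}$. Then
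\begin{equation}
 R^0\ge\frac A{32}\Bigl(\Gamma-\log\bigl(2+2\log(64\varrho)\bigr)\Bigr).
 \label{eq:recheck}
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The regret on the noisy instances
enters \eqref{eq:recheck} only through two logarithms. A policy that avoids the
rechecking cost on $\nu^0$ must therefore pay polynomially elsewhere.

\begin{corollary}[Polynomial loss without rechecking]
\label{cor:polynomial}
Fix $k\ge1$ and let $T/A$ be sufficiently large in terms of $k$. A policy with
expected regret at most $kA$ on every deterministic stationary environment has
expected regret at least $cA(T/A)^{e^{-32k}/3}$ on some environment in
$\mathcal E(A,T;A,0)$.
\end{corollary}
\begin{proof}
With $Q=A$ we have $e^\Gamma\ge\frac23\log N$. Inequality \eqref{eq:recheck} gives
$\log(64e\varrho)\ge\frac13e^{-32k}\log N$. For large $N$ this forces
$\varrho>k$, and then $\varrho=R^1/A$.
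\end{proof}

\section{Related work}
\label{sec:related}
Table~\ref{tab:comparison} compares Theorem~\ref{thm:main} with \cite{zhang},
which, as far as we know, gave the best earlier bounds for this class.

\begin{table}[H]
\centering\small
\caption{Bounds on $\fR(A,T;Q,B)$, up to universal constants.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}Xlll@{}}
\toprule
Regime & Lower bound in \cite{zhang} & Upper bound in \cite{zhang}
 & Theorem~\ref{thm:main}\\
\midrule
All budgets & $\Xi$ & $\Xi\log(AT)$ & $\Xi+A\Gamma$\\
$Q>0$, $B\ge1$ & $\Xi$ & $\Xi\log(AT)$ & $\Xi$\\
$Q=A\le T/4$, $B=0$ & $A$ & $A\log(AT)$ & $A\log\log(e^e+T/A)$\\
$Q=0$ & $\Xi$ & $\Xi$ & $\Xi$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Variation and variance budgets.}
Besbes, Gur and Zeevi \cite{besbes} established the rate $(AB)^{1/3}T^{2/3}$ up
to a logarithm, and Wei and Srivastava \cite{weisri} attained it with MOSS-based
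policies. These results correspond to $Q=\Theta(T)$. Wei, Hong and Lu \cite{whl}
combined variance with variation, under different budget conventions and with
logarithmic factors. Wang et al.\ \cite{wang} studied the linear case. The upper
bound of \cite{zhang} eliminates arms by confidence intervals, clips the rewards,
and restarts the algorithm of Ito \cite{ito}. We keep its clipping idea and bias
estimate. We replace the elimination phase and the restarted learner, each of
which contributes a logarithm.

\paragraph{Algorithmic ingredients.}
Without collapses, the scores in Algorithm~\ref{alg:calibration} behave like
rescaled square roots of Tsallis-INF probabilities \cite{audibert,zimmert}.
Linearized updates of this kind were studied by Zimmert and Marinov \cite{prod}.
Our additions are the sampled reference arm, the collapse rule and their analysis.

Log-barrier bandit algorithms with optimistic baselines were developed in
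\cite{weiluo}. Using the last observation as a common baseline is due to Bubeck
et al.\ \cite{bubeck}, and M.~Zhang \cite{mzhang} recently proved a second-order
path-length bound for their algorithm. Those guarantees compare with a fixed arm
and contain logarithms of the horizon. Discounting is a standard response to
non-stationarity \cite{garivier}, and the form of $p_t$ in
Algorithm~\ref{alg:tracker} is the inverse-gap weighting of Abe and Long
\cite{abe}. Lemma~\ref{lem:tracker} avoids the usual $A\log T$ penalty by
comparing the terminal potential with the initial distribution.

\paragraph{Lower bounds.}
Variance-dependent lower bounds of square-root type for contextual bandits appear
in \cite{jia,hegu}. Our argument starts from the change of measure of Lai and
Robbins \cite{lai}, in the data-processing form of \cite{gms}. We apply it at
every intermediate time, to an alternative whose information per pull grows with
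time, and integrate the resulting constraints.

\section{Conclusion}
With both budgets supplied, the minimax dynamic regret has order $\Xi+A\Gamma$
for every number of arms and every horizon. The new term is the cost of
rechecking arms when the timing of the noise is unknown. It is at most of order
$A\log\log(e^e+T/A)$, and none of the other terms carries a logarithm. Leading
constants and the optimal dependence on a confidence level are not determined
here.

\appendix
\section{The rechecking lower bound}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:recheck}]
Fix $a\ge2$ and let $x_s=\Prb_{\nu^0}(a_s=a)$. Let $E_t$ be the event that $a$ is
pulled at most $t/2$ times in the first $t$ rounds. Under $\nu^0$ the regret is at
least $t/4$ on $E_t^c$. Under $\nu^a$ it is at least $t/8$ on $E_t$. Thus, for
$8A\varrho\le t\le T$,
\[
 \Prb_{\nu^0}(E_t)\ge1/2,\qquad\Prb_{\nu^a}(E_t)\le8A\varrho/t.
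\]
By the chain rule, the relative entropy of the first $t$ rounds under $\nu^0$ with
respect to $\nu^a$ is
$\sum_{s\le t}x_s\log(1/\varepsilon_s)=2\sum_{s\le t}x_sf(s)$. Data processing and
the Bernoulli bound $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$ give
\begin{equation}
 \sum_{s\le t}x_sf(s)\ge\frac14\log\frac t{32A\varrho}.
 \label{eq:information}
\end{equation}
For $1\le t<8A\varrho$ this holds trivially.

Put $u_0=2\lambda+2\log(64\varrho)$. For $u\in[u_0,f(T)]$, the largest integer $t$
with $f(t)\le u$ satisfies $t\le T$ and
$t=\lfloor A(e^{u-\lambda}-1)\rfloor\ge Ae^{u-\lambda}/2$. Then
\eqref{eq:information} yields
\[
 \sum_{s\le T:\,f(s)\le u}x_sf(s)\ge\frac{u-u_0/2}4\ge\frac u8.
\]
Since $\int_{f(s)}^\infty u^{-2}\,du=1/f(s)$,
\[
 \sum_{s=1}^Tx_s=\int_0^\infty\frac1{u^2}\sum_{s\le T:\,f(s)\le u}x_sf(s)\,du
 \ge\frac18\log^+\frac{f(T)}{u_0}.
\]
This holds for each of the $A-1\ge A/2$ arms $a\ge2$, and each pull of such an arm
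costs $1/2$ under $\nu^0$. Hence $R^0\ge(A/32)\log^+(f(T)/u_0)$. Finally,
$f(T)=\lambda e^\Gamma$, and $\lambda\ge1$ gives
$u_0\le\lambda(2+2\log(64\varrho))$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:main}]
We use the lower bound in \cite[Theorem~4.1]{zhang}: for all $A,T\ge2$,
$Q\in[0,T/4]$ and $B\in[0,T-1]$, one has $\fR(A,T;Q,B)\ge c\,\Xi$, with $\Xi$ as in
\eqref{eq:Xi}. If $\Gamma\le35$, then $\min\{T,U\}\le36\,\Xi$ and nothing more is
needed.

Suppose $\Gamma>35$, so that $Q>0$. For $\varrho\ge1$ we have
$\log(2+2\log(64\varrho))\le3\varrho$. Theorem~\ref{thm:recheck} therefore gives
$\Gamma\le35\varrho$ for every policy. In particular $\varrho>1$, so
$\max\{R^0,R^1\}\ge A\Gamma/35$. The environments involved lie in
$\mathcal E(A,T;Q,B)$ for every $B$. Thus $\fR\ge c\max\{\Xi,A\Gamma\}$, and the
claim follows from $\min\{T,U\}\le\Xi+A\Gamma$.
\end{proof}

\section{Two scalar estimates}
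\label{app:scalar}
\begin{lemma}[Inverse powers of the update]
\label{lem:phi}
Let $\varphi$ be as in \eqref{eq:phi}, with $\kappa\in(0,1/4]$. For
$j\in\{1,2,8\}$, $u\ge0$ and $h\in\mathbb R$,
\[
 \varphi(u+h)^{-j}\le(1+u)^{-j}-j(1+u)^{-j-1}h+C\kappa^{-8}h^2.
\]
\end{lemma}
\begin{proof}
If $|h|\le1/2$, then $\varphi(u+h)=1+u+h$. The claim follows from Taylor's
theorem, because the second derivative of $y^{-j}$ is bounded on $[1/2,\infty)$.
If $|h|>1/2$, monotonicity gives $\varphi(u+h)\ge\kappa|h|^{-1/4}$, and this lower
bound is less than one. The left side is then at most $\kappa^{-8}h^2$, while the
linear term has absolute value at most $8|h|\le16h^2$.
\end{proof}

\begin{lemma}[A truncated mean]
\label{lem:truncated}
If $x$ has mean $m$ and variance at most $s$, then for every $\theta>0$,
\[
 \E[x\,\ind\{x\ge-\theta/2\}]\le m_++8s/\theta.
\]
\end{lemma}
\begin{proof}
If $m\le-\theta/4$, the integrand is at most
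$x_+\le(x-m-\theta/4)_+\le(x-m)^2/\theta$. If $m>-\theta/4$, write the expectation
as $m+\E[|x|\ind\{x<-\theta/2\}]$. On the last event, $m-x>\theta/4$, and so
$|x|\le2(m-x)\le8(m-x)^2/\theta$.
\end{proof}

\end{document}
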